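# THE MAIN BAHADUR–KIEFER THEOREM FOR LACUNARY SEQUENCES AND ITS CRITICAL GAP CONDITION

Claude

*Autonomous unpublished manuscript*

> Kiefer's ratio law for the Bahadur–Kiefer process is proved, for almost every $x$, for the fractional parts $\{a_kx\}$ of every Hadamard lacunary sequence, with no arithmetic assumption. The weaker gap condition $a_{k+1}/a_k\ge 1+\exp(-(\log\log k)^\theta)$ guarantees the law if and only if $\theta\le2$. In terms of the number of $a_k$ per octave, the threshold is found with its exact constant, which comes from extremal GCD sums.

*AMS subject classifications.* 60F15, 11K38, 62G30, 42A55.
*Key words and phrases.* Bahadur–Kiefer process, lacunary sequence, discrepancy, oscillation modulus, GCD sum.

Let $a_1,a_2,\dots$ be positive real numbers, in any order, with $\inf_{k\ne l}|a_k-a_l|>0$, and let $x$ be uniformly distributed on $[0,1)$. We treat the fractional parts $U_k=\{a_kx\}$ as a sample. For $0\le t\le1$ put
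$$F_n(t)=\frac1n\#\{k\le n:U_k\le t\},\qquad Q_n(t)=\inf\{s\ge0:F_n(s)\ge t\}.$$
The empirical, quantile and Bahadur–Kiefer processes are
$$\alpha_n(t)=n^{1/2}(F_n(t)-t),\qquad \beta_n(t)=n^{1/2}(Q_n(t)-t),\qquad R_n=\alpha_n+\beta_n .$$
With $\|\cdot\|$ the supremum norm on $[0,1]$, set
$$T_n=\frac{n^{1/4}}{(\log n)^{1/2}}\,\frac{\|R_n\|}{\|\alpha_n\|^{1/2}}.$$

For independent uniform observations, the study of $R_n$ goes back to Bahadur (1966), and the main theorem is
$$\lim_{n\to\infty}T_n=1\quad\text{a.s.}\tag{1}$$
Kiefer (1970) obtained the limit in probability. The two almost sure inequalities are due to Shorack (1982) and Deheuvels and Mason (1990), and Einmahl (1996) showed that the lower one can be reached without strong approximations. For weakly dependent stationary sequences, Kiefer's order of magnitude for $\|R_n\|$ is obtained in Babu and Singh (1978) and Kulik (2007).

Under Hadamard's condition $a_{k+1}/a_k\ge q>1$, the $U_k$ imitate independent variables, but their exact limit laws usually depend on the arithmetic of the $a_k$. Philipp (1975) proved that $\limsup\|\alpha_n\|/(\log\log n)^{1/2}$ is positive and finite. Its value varies with the sequence [Fukuyama (2008)] and can vary with $x$ [Aistleitner (2010)]; see also Aistleitner, Frühwirth and Prochno (2023). It can be infinite as soon as the ratios are allowed to tend to 1, however slowly [Berkes and Philipp (1994)]. In the Erdős–Fortet example $a_k=2^k-1$ [see Kac (1949)], some linear functionals of $\alpha_n$ have non-Gaussian limits, so no Gaussian strong approximation exists. Behavior free of arithmetic is known for the spacings [Rudnick and Zaharescu (2002)] and for the count in a randomly placed short interval [Yesha (2023)]. Those results concern typical intervals, whereas (1) is decided by extreme ones.

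We show that (1) holds for every lacunary sequence, and we determine how far the gap condition can be relaxed. To our knowledge, even the Hadamard case is new.

**THEOREM 1.** *For $\theta>0$, consider strictly increasing positive sequences such that*
$$a_{k+1}/a_k\ge1+\exp\bigl(-(\log\log k)^\theta\bigr)\quad\text{for all large }k.\tag{2}$$
*If $\theta\le2$, all of them satisfy* (1). *If $\theta>2$, there is such a sequence of integers with $\limsup T_n=\infty$ a.s.*

For example, for $a_k=2^k$, Fukuyama's result $\limsup\|\alpha_n\|/(2\log\log n)^{1/2}=\sqrt{42}/9$ now gives
$$\limsup_{n\to\infty}n^{1/4}(\log n)^{-1/2}(\log\log n)^{-1/4}\|R_n\|=(28/27)^{1/4}\quad\text{a.s.},$$
in place of Kiefer's constant $2^{-1/4}$.

The threshold can be located more precisely by counting terms per octave. Write $\log_j$ for the $j$-fold iterated logarithm and define
$$J_n=\sup_{y>0}\#\{k\le n:y\le a_k<2y\},\qquad \Phi(n)=\frac{(\log_2n)^2\log_3n}{\log_4n},\qquad \gamma=\limsup_{n\to\infty}\frac{\log J_n}{\Phi(n)}.$$

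**THEOREM 2.** (i) *If $J_n=n^{o(1)}$, then $\liminf T_n\ge1$ a.s.*

(ii) *If $\gamma<1/4$, then* (1) *holds.*

(iii) *If $1/4\le\gamma<\infty$, then*
$$\limsup_{n\to\infty}\frac{\log T_n}{\log\log n}\le\sqrt\gamma-\frac12\quad\text{a.s.}\tag{3}$$

(iv) *For every $c\in(1/4,\infty)$ there is an increasing sequence of integers with $\gamma=c$ and equality in* (3).

In particular, (1) holds for every enumeration, without repetitions, of a finite union of Hadamard sequences of integers. We do not decide whether (1) holds when $\gamma=1/4$.

The proof also extends the law of Stute (1982) for the oscillation modulus $\omega_n(h)=\sup_{|t-s|\le h}|\alpha_n(t)-\alpha_n(s)|$.

**THEOREM 3.** *If $\gamma<1/4$ and $0<\delta<1/2$, then almost surely $\omega_n(h)/(2h\log(1/h))^{1/2}\to1$, uniformly in $n^{-1+\delta}\le h\le n^{-\delta}$.*

The threshold arises as follows. In all but a few short intervals, the count has the same conditional variance as for independent observations. The maximum over these intervals produces the factor $\log n$ in $T_n$. In the remaining intervals, whose positions may depend on $x$, the variance can be inflated by a GCD sum. They matter once that sum is about as large as $\log n$.

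Several devices are borrowed. The martingale blocks follow Philipp and Stout (1975) and Berkes (1976). Bounding unconditional variances by GCD sums is classical; see Dyer and Harman (1986) and Aistleitner, Berkes and Seip (2015). Lemma 2 below is a conditional version, which has to handle approximate rational relations. The truncated second moment argument is familiar from the random energy model of Derrida (1981). The passage from $R_n$ to increments of a fixed length near the maximum of $|\alpha_n|$ is taken from Einmahl (1996). We use the following known results.

**FACT 1** (Elementary). If the sample points are distinct and lie in $(0,1)$, as they do a.s., then $|F_n(Q_n(t))-t|\le1/n$. Hence, uniformly in $t$,
$$Q_n(t)=t-n^{-1/2}\alpha_n(Q_n(t))+O(n^{-1}),\qquad R_n(t)=\alpha_n(t)-\alpha_n(Q_n(t))+O(n^{-1/2}).\tag{4}$$

**FACT 2** [Freedman (1975)]. Let $X$ be a finite sum of martingale differences bounded in absolute value by $b$, and let $\langle X\rangle$ be the sum of their conditional variances. For $t,v>0$,
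$$P(|X|\ge t,\ \langle X\rangle\le v)\le2\exp\Bigl(-\frac{t^2}{2v+2bt}\Bigr).$$

For a finite set $\mathcal B$ of positive integers, let
$$\Sigma(\mathcal B)=\sum_{b,b'\in\mathcal B}\frac{\gcd(b,b')}{(bb')^{1/2}},\qquad \Gamma(y)=\sup_{1\le|\mathcal B|\le y}\frac{\Sigma(\mathcal B)}{|\mathcal B|}.$$

**FACT 3** [de la Bretèche and Tenenbaum (2019), sharpening Bondarenko and Seip (2017)]. As $y\to\infty$,
$$\log\Gamma(y)=(2\sqrt2+o(1))\Bigl(\frac{\log y\,\log_3y}{\log_2y}\Bigr)^{1/2}.$$
By substitution, for fixed $c>0$,
$$\Gamma(e^{c\Phi(n)})=(\log n)^{2\sqrt c+o(1)}.\tag{5}$$

**FACT 4** (From the Berry–Esseen theorem). Let $V$ be a sum of independent centered variables bounded in absolute value by $b$. Then $P(|V|\le z)\le C(z+b)/(\operatorname{Var}V)^{1/2}$ for $z\ge0$, with $C$ absolute.

Until we come to the counterexamples, assume $J_n=n^{o(1)}$. Constants $C$ may depend on the sequence. Let $N$ be a large power of 2, and put $L=\log N$ and $J=J_N$. Let $g$ be the least power of 2 with $g\ge JL^3$, and put $m=g^5$. Then $m=N^{o(1)}$, and $2^{-g/4}$ is smaller than any fixed power of $1/N$. If $\gamma<\infty$, then also, by (5),
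$$\log m=L^{o(1)},\qquad \Gamma(3JL)\le L^{2\sqrt\gamma+o(1)}.\tag{6}$$
The separation of the $a_k$ gives
$$P\bigl(\operatorname{dist}(p(a_k-a_l)x,\mathbb Z)\le t\bigr)\le Ct,\qquad k\ne l,\ p\in\mathbb N,\ t>0.\tag{7}$$
For $K\subset\{1,\dots,N\}$ and an interval $I\subset[0,1]$, write
$$S_K(I)=\sum_{k\in K}(1_I(U_k)-|I|),\qquad S_n=S_{\{1,\dots,n\}}.$$

For $i\ge1$, *layer* $i$ is the set of $k\le N$ with $2^{ig}\le a_k<2^{(i+1)g}$. Layer 0 is the set of $k\le N$ with $a_k<2^g$. Every layer has at most $g^2$ elements.

A *block system* is a list of nonempty sets $K_1,\dots,K_r\subset\{1,\dots,N\}$, each of size at most $m$, such that
$$\min_{k\in K_j}a_k\ge2^ga^*_{j-1},\qquad\text{where } a_0^*=1,\quad a_j^*=\max_{k\in K_j}a_k.$$
Let $d_j$ be the largest power of 2 not exceeding $2^{g/2}a_j^*$. Let $\mathcal F_j$ be generated by the dyadic intervals of length $1/d_j$, and write $P_j,E_j$ for conditioning on it. With $x_j$ the left endpoint of the interval containing $x$, define
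$$\xi_j(I)=\sum_{k\in K_j}1_I(\{a_kx_j\}),\qquad \mu_j(I)=E_{j-1}\xi_j(I),\qquad v_j(I)=E_{j-1}(\xi_j(I)-\mu_j(I))^2.$$
For $k\in K_j$ we have $|a_k(x-x_j)|\le2^{1-g/2}$. On an atom of $\mathcal F_{j-1}$, the number $a_kx$ ranges over an interval of length at least $2^{g/2}$, so $U_k$ has conditional density $1+O(2^{-g/2})$. Therefore
$$P_{j-1}\Bigl(\xi_j(I)\ne\sum_{k\in K_j}1_I(U_k)\Bigr)\le N^{-10},\qquad \bigl|\mu_j(I)-|K_j||I|\bigr|\le N^{-10}.\tag{8}$$

**LEMMA 1.** *For each $K$ and $I$, with probability $1-O(N^{-5})$,*
$$|S_K(I)|\le C\bigl(g(|K||I|L)^{1/2}+g^2L\bigr).\tag{9}$$
*Almost surely, for all large $N$, this holds simultaneously for all $I$ and all sets $K$ of consecutive integers in $[1,N]$.*

**PROOF.** Layer 0 contributes at most $g^2$. The nonempty intersections of $K$ with the odd layers form a block system, as do those with the positive even layers. In both systems $\xi_j\le g^2$, so $v_j\le g^2\mu_j$. Now (8) and Fact 2 give (9).

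For the second assertion, take a union bound over the $O(N^4)$ pairs $(K,I)$ in which $I$ has endpoints in $N^{-1}\mathbb Z$, and apply the Borel–Cantelli lemma along the powers of 2. Any other interval lies between two such intervals whose lengths differ by at most $2/N$. □

The next lemma is the only place where the upper bounds use GCD sums.

**LEMMA 2.** *Given a block system and $1/N\le h\le1/2$, there are events $D_j$ with $P(D_j)\le Cm^6h$ such that, for every interval $I$ of length $h$,*
$$v_j(I)\le Ch\bigl(\Gamma(3JL)|K_j|+m^2P_{j-1}(D_j)\bigr).\tag{10}$$

**PROOF.** Let $D_j$ be the event that
$$\operatorname{dist}(p(a_k-a_l)x,\mathbb Z)\le2m^2h$$
for some distinct $k,l\in K_j$ and some positive integer $p\le m^2$. Its probability is bounded as required by (7).

Let $f=1_I-h$, extended periodically. Put $H=N^3$ and $e(t)=e^{2\pi it}$. The Fourier partial sum of order $H$ differs from $f$ by at most $H^{-1/2}$ in $L^2[0,1]$. Thus (8) and the bound on the conditional densities give
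$$v_j(I)\le Ch+2\sum_{k,l\in K_j}\ \sum_{0<|\nu|,|\nu'|\le H}\hat f(\nu)\overline{\hat f(\nu')}\,E_{j-1}e((\nu a_k-\nu'a_l)x).\tag{11}$$

Say that $(k,l)$ has *label* $p/q$ if $p,q\le H$ are coprime positive integers and
$$|\log(qa_k/(pa_l))|\le2^{-g/4}.$$
A pair has at most one label, and reversing the pair inverts the label. Unless $\nu'/\nu$ is the label of $(k,l)$, we have
$$|\nu a_k-\nu'a_l|\ge2^{-g/4}\min(a_k,a_l)\ge2^{g/4}d_{j-1}.$$
The conditional expectation in (11) then has modulus at most $2^{-g/4}$, so all these terms together contribute $O(h)$.

For a pair with label $p/q$, the terms left have $\nu=sq$ and $\nu'=sp$ with $s\ne0$. Since
$$\sum_{s\ne0}|\hat f(sq)|^2=q^{-2}\{qh\}(1-\{qh\})\le h/q,$$
the Cauchy–Schwarz inequality yields
$$\sum_{s\ne0}|\hat f(sq)\hat f(sp)|\le h(pq)^{-1/2}.\tag{12}$$
Hence the pairs with $pq>m^2$ contribute $O(h|K_j|)$ in total.

Call a pair *strong* if it has a label with $pq\le m^2$. For these pairs we extend the sum to all $s\ne0$, at a total cost $O(m^4/H)=O(h)$. The extended sum equals $E_{j-1}\phi_{kl}(x)$, where
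$$\phi_{kl}(x)=\int_0^1f(a_kx+py)f(a_lx+qy)\,dy\le h(pq)^{-1/2}.$$
The sum of the $\phi_{kl}$ never exceeds $m^2h$. It therefore suffices to prove
$$\sum_{(k,l)\text{ strong}}\max(\phi_{kl}(x),0)\le2h\,\Gamma(3JL)|K_j|,\qquad x\notin D_j.\tag{13}$$

Every strong pair lies in one of the sets $\{k\in K_j:N^i\le a_k<N^{i+2}\}$, $i\in\mathbb Z$. Each of these sets has at most $3JL$ elements, and each index belongs to two of them. Fix one such set $K'$ and consider the graph of strong pairs on it.

Along a simple cycle, the product of the labels is a fraction whose numerator and denominator are at most $m^{6JL}\le e^{JL^2}$. Its logarithm has modulus at most $3JL\,2^{-g/4}<e^{-JL^2}$. This forces the product to equal 1. Consequently there are positive integers $b_k$, $k\in K'$, such that every strong pair $(k,l)$ in $K'$ has label $b_k/b_l$.

The $b_k$ need not be distinct. Let $c(b)$ be the multiplicity of $b$. Fix two values $b,b'$, and consider strong pairs with $b_k=b$ and $b_l=b'$. They share a label $p/q$, and $(pq)^{-1/2}=\gcd(b,b')/(bb')^{1/2}$.

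If $\phi_{kl}(x)>0$, then for some $y$ both $a_kx+py$ and $a_lx+qy$ lie in $I$ modulo 1. Thus $(qa_k-pa_l)x$ lies, modulo 1, in the interval $qI-pI$, whose length is at most $2m^2h$. If two such pairs had the same first index or the same second index, subtraction would give $x\in D_j$. So, off $D_j$, there are at most $\min(c(b),c(b'))$ of them.

With $\mathcal B_t=\{b:c(b)\ge t\}$, the contribution of $K'$ to (13) is therefore at most
$$h\sum_{t\ge1}\Sigma(\mathcal B_t)\le h\,\Gamma(3JL)\sum_{t\ge1}|\mathcal B_t|=h\,\Gamma(3JL)|K'|.$$
This proves (13). □

**LEMMA 3.** *Fix $\delta>0$ and $0<\varepsilon<1/4$. Let $N/2\le n\le N$, and let $\mathcal I$ be a family of $M\ge N^\delta$ disjoint subintervals of $[0,1]$ of common length $h\ge N^{-1+\delta}$. Put $u=(2nh\log M)^{1/2}$. For large $N$, uniformly in these choices,*
$$P\Bigl(\max_{I\in\mathcal I}S_n(I)\le(1-3\varepsilon)u\Bigr)\le M^{-\varepsilon^2/3}.\tag{14}$$
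*If $\gamma<\infty$, then also*
$$P\Bigl(\max_{I\in\mathcal I}|S_n(I)|\ge(1+2\varepsilon)u+L^{\sqrt\gamma+\varepsilon}(nh)^{1/2}\Bigr)\le\exp(-L^\varepsilon).\tag{15}$$

**PROOF.** Note that $h\le N^{-\delta}$. For some residue class modulo $g^3$, the layers in that class contain at most $n/g^3$ of the indices $1,\dots,n$. Discard these layers and layer 0. The runs of remaining layers, intersected with $\{1,\dots,n\}$, form a block system $K_1,\dots,K_r$ with $(1-o(1))n$ indices. By (8) and (9), outside an event of probability $O(N^{-4})$,
$$S_n(I)=\sum_{j\le r}(\xi_j(I)-\mu_j(I))+o((nh)^{1/2})\quad\text{for all }I\in\mathcal I.\tag{16}$$

Put $e_j(I)=E_{j-1}[\xi_j(I)(\xi_j(I)-1)]\ge0$. Since $mh\to0$,
$$v_j=\mu_j-\mu_j^2+e_j,\qquad \sum_j(\mu_j-\mu_j^2)=(1+o(1))nh.$$
Two indices $k,l$ counted by the same $\xi_j(I)$ satisfy $\operatorname{dist}((a_k-a_l)x,\mathbb Z)\le2h$. As the intervals are disjoint, (7) gives $E\sum_I\sum_je_j(I)\le Cmnh$.

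Let $\tau_I$ be the first $j$ with $\sum_{i\le j}e_i(I)>nh/L$, and let $\tau_I=\infty$ if there is none. Then $\{\tau_I=j\}\in\mathcal F_{j-1}$, and Markov's inequality gives
$$\sum_{I\in\mathcal I}P(\tau_I<\infty)\le CmL.\tag{17}$$
Split the sum in (16) as $X(I)+Y(I)$, where $X(I)$ contains the terms with $j<\tau_I$. Both parts are sums of martingale differences. The ratio $w_I=\langle X(I)\rangle/(nh)$ satisfies
$$w_I\le1+o(1),\qquad\text{and}\qquad w_I=1+o(1)\ \text{ on }\{\tau_I=\infty\}.\tag{18}$$

We first prove (15). Since $mu=o(nh)$, Fact 2 shows that
$$P\bigl(\max_I|X(I)|\ge(1+\varepsilon)u\bigr)\le M^{-\varepsilon}.$$
By Markov's inequality, $m^2\sum_jP_{j-1}(D_j)\le n$ except with probability $Cm^8h$. When this inequality holds, (6) and Lemma 2 give $\langle Y(I)\rangle\le v$ for every $I$, with a nonrandom $v=L^{2\sqrt\gamma+o(1)}nh$.

Apply Fact 2 conditionally on $\mathcal F_{j-1}$ on each event $\{\tau_I=j\}$, and sum using (17). This yields
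$$\sum_IP\bigl(|Y(I)|\ge L^{\sqrt\gamma+\varepsilon}(nh)^{1/2},\ \langle Y(I)\rangle\le v\bigr)\le CmL\exp(-L^{2\varepsilon-o(1)}).$$
Because $\log m=L^{o(1)}$, these bounds and (16) imply (15).

We turn to (14). For $0<z\le2$, put $\lambda=zu/(nh)$ and consider the mean-one martingale
$$Z_j^{(z)}(I)=\prod_{i\le j,\ i<\tau_I}\frac{\exp(\lambda\xi_i(I))}{E_{i-1}\exp(\lambda\xi_i(I))}.$$
As $\lambda m\to0$, we have $\log E_{i-1}e^{\lambda(\xi_i-\mu_i)}=(1+o(1))\lambda^2v_i/2$ uniformly. Hence
$$Z_r^{(z)}(I)=M^{2zX(I)/u-z^2w_I+o(1)}.\tag{19}$$
Take $z=1-\varepsilon$ and write $Z=Z^{(z)}$. Comparing $Z_r^{1+\varepsilon}$ with $Z_r^{((1+\varepsilon)z)}$ by means of (18) and (19), we obtain
$$EZ_r(I)^{1+\varepsilon}\le M^{\varepsilon(1+\varepsilon)(1-\varepsilon)^2+o(1)}\le M^{\varepsilon(1-\varepsilon)}.\tag{20}$$

Let $\sigma_I$ be the first $j$ with $Z_j(I)>M^{1-\varepsilon/2}$, and put $\tilde Z_j(I)=Z_{j\wedge\sigma_I}(I)$. The $j$th increment of $\sum_I\tilde Z_j(I)$ is the conditionally centered version of
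$$\sum_Ic_I\,(e^{\lambda\xi_j(I)}-1),$$
where $c_I$ is $\mathcal F_{j-1}$-measurable and $0\le c_I\le\min(\tilde Z_{j-1}(I),M^{1-\varepsilon/2})$. In particular, $Ec_I^2\le M^{1-\varepsilon/2}$.

We have $e^{\lambda\xi_j}-1\le2\lambda\xi_j$ and $\sum_I\xi_j(I)\le m$. By the Cauchy–Schwarz inequality, the increment has conditional variance at most $4\lambda^2m\sum_Ic_I^2\mu_j(I)$. Since $\mu_j(I)\le2|K_j|h$, summing over $j$ gives
$$\operatorname{Var}\sum_I\tilde Z_r(I)\le8\lambda^2mnh\,M^{2-\varepsilon/2}=M^{2-\varepsilon/2+o(1)}.$$
Thus $\sum_I\tilde Z_r(I)\ge M/2$, except with probability $M^{-\varepsilon/2+o(1)}$.

Three kinds of intervals contribute little to this sum.

(a) Those with $\sigma_I\le r$ contribute at most $M^{1-\varepsilon^2/2}$ in expectation. Indeed, $Z^{1+\varepsilon}$ is a submartingale, so $E[Z_{\sigma_I};\sigma_I\le r]\le M^{-\varepsilon(1-\varepsilon/2)}EZ_r^{1+\varepsilon}$, and (20) applies.

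(b) Those with $\sigma_I>r$ and $\tau_I<\infty$ contribute at most $CmL\,M^{1-\varepsilon/2}$ in expectation, by (17).

(c) Those with $\sigma_I>r$, $\tau_I=\infty$ and $X(I)\le(1-2\varepsilon)u$ contribute at most $M^{1-\varepsilon^2+o(1)}$ in expectation. For them, (18) and (19) give $Z_r\le M^{-\varepsilon^2+o(1)}Z_r^{(1-2\varepsilon)}$.

By Markov's inequality, some interval is of none of these kinds, except with probability $M^{-\varepsilon^2/2+o(1)}$. For that interval $Y(I)=0$ and $X(I)>(1-2\varepsilon)u$. Together with (16), this proves (14). □

**PROOF OF THEOREM 3.** We show that almost surely, uniformly in $n^{-1+\delta}\le h\le n^{-\delta}$,
$$\omega_n(h)\ge(1-o(1))(2h\log(1/h))^{1/2}\tag{21}$$
whenever $J_n=n^{o(1)}$, and
$$\omega_n(h)\le(1+o(1))(2h\log(1/h))^{1/2}+h^{1/2}(\log n)^{\sqrt\gamma+o(1)}\tag{22}$$
whenever $\gamma<\infty$. For $\gamma<1/4$ these give the theorem.

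Let $N/2\le n\le N$ and $|I|\le2h$. By Lemma 1, almost surely $S_n(I)$ changes by only $o((nh)^{1/2})$ if $n$ is moved by at most $N/g^3$ and the endpoints of $I$ by at most $2h/g^3$. We may therefore assume that $n$ is a multiple of $N/g^3$ and that $h$ is an integer power of $1+g^{-3}$. This leaves $O(g^6L)$ pairs $(n,h)$. We apply Lemma 3 with $\delta/2$ in place of $\delta$.

For (21), use (14) with $\lfloor1/h\rfloor$ consecutive half-open intervals of length $h$. The total exceptional probability is at most a fixed negative power of $N$.

For (22), we need only consider half-open intervals of length at most $h$ with endpoints in $(h/g^3)\mathbb Z$. They fall into $g^6$ families, each consisting of $1/h+O(1)$ translates of one interval by multiples of $h$. By (15), the total exceptional probability is $O(g^{12}L\exp(-L^\varepsilon))$.

Both probabilities are summable as $N$ runs through the powers of 2, the second by (6). Apply the Borel–Cantelli lemma and let $\varepsilon\downarrow0$. □

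**PROOF OF THEOREM 2(i)–(iii).** Lemma 1 gives, almost surely,
$$\omega_n(h)\le n^{o(1)}h^{1/2}\quad\text{uniformly in }1/n\le h\le1.\tag{23}$$
Also $\|\alpha_n\|\ge\omega_n(n^{-\delta})/2$ for every $\delta>0$. From (21) and (23) we conclude that
$$\Delta_n:=n^{-1/2}\|\alpha_n\|=n^{-1/2+o(1)}\quad\text{a.s.}\tag{24}$$

Observe that $T_n=\|R_n\|/(\Delta_n\log n)^{1/2}$. By (4),
$$\|R_n\|\le\omega_n(\Delta_n+O(1/n))+O(n^{-1/2}).$$
If $\gamma<\infty$, then (22) and (24) imply
$$T_n\le1+o(1)+(\log n)^{\sqrt\gamma-1/2+o(1)}\quad\text{a.s.}$$
This proves (iii) and reduces (ii) to (i).

To prove (i), fix $0<\varepsilon<1/4$ and put $\kappa=\varepsilon^2/50$. Divide $[0,1]$ into $\lceil N^\kappa\rceil$ closed windows $W$ of equal length. Let $h$ range over the numbers $iN^{-1/2-\kappa/2}$, $1\le i\le N^\kappa$. Every window contains at least $N^{1/2-2\kappa}\ge N^{1/3}$ disjoint intervals of length $h$.

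Apply (14) for every $W$, every $h$, and every multiple $n$ of $N/g^3$ in $[N/2,N]$. The total exceptional probability is $N^{2\kappa-\varepsilon^2/9+o(1)}$, which is summable along the powers of 2. Lemma 1 covers the other values of $n$, as before. So, almost surely, for all large $N$, all $n\in[N/2,N]$ and all $W,h$, there is $[s,s+h]\subset W$ with
$$\alpha_n(s+h)-\alpha_n(s)\ge(1-4\varepsilon)\bigl((1-4\kappa)hL\bigr)^{1/2}.\tag{25}$$

Choose a window on which the supremum of $|\alpha_n|$ equals $\|\alpha_n\|$, and choose the admissible $h$ nearest to $\Delta_n$. By (24), $|h-\Delta_n|\le N^{-1/2-\kappa/2}$ and $h\sim\Delta_n$. For $t\in W$, the point $Q_n(t)$ is within $2N^{-\kappa}$ of every point of $W$. Hence (4) and (23) give
$$Q_n(t)=t\pm h+O(N^{-1/2-\kappa/2+o(1)}),\qquad t\in W,$$
with the same sign throughout $W$.

Take $t=s$ if the sign is positive and $t=s+h$ otherwise. Another application of (4) and (23) yields
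$$|R_n(t)|\ge\alpha_n(s+h)-\alpha_n(s)-N^{-1/4-\kappa/4+o(1)}.$$
By (24) and (25), $\liminf T_n\ge(1-4\varepsilon)(1-4\kappa)^{1/2}$ a.s. Let $\varepsilon\downarrow0$. □

It remains to construct the counterexamples. A set with a large GCD sum inflates the variance near 0. Adding 1 to the frequencies, in the manner of Erdős and Fortet, moves this effect to the point $x$, where $\alpha_n$ is typically not small.

**PROOF OF THEOREMS 1 AND 2(iv).** If (2) holds with $\theta\le2$, the $a_k$ are separated and $J_n\le C\exp((\log\log n)^2)$. Thus $\gamma=0$, and Theorem 2(ii) gives the first assertion of Theorem 1.

For the other assertions, keep the notation $L=\log N$. Suppose that $\rho>1/2$ and that, for every large $N$, we have a set $\mathcal B=\mathcal B_N$ of positive integers with
$$\log|\mathcal B|\le L^{o(1)},\qquad \Sigma(\mathcal B)\ge|\mathcal B|L^{2\rho-o(1)}.\tag{26}$$
From these sets we construct a sequence such that
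$$\limsup_{n\to\infty}\frac{\log T_n}{\log\log n}\ge\rho-\frac12\quad\text{a.s.}\tag{27}$$

We may first replace $\mathcal B$ by a subset lying in one octave. Indeed, pairs whose ratio exceeds $|\mathcal B|^2$ contribute at most $|\mathcal B|$ to $\Sigma(\mathcal B)$. The kernel defining $\Sigma$ is positive semidefinite, because $\gcd(b,b')=\sum_{d\mid b,\,d\mid b'}\varphi(d)$. So the sum over pairs from two given octaves is at most the average of the two sums within these octaves. Hence
$$\Sigma(\mathcal B)\le|\mathcal B|+C\log|\mathcal B|\sum_i\Sigma(\mathcal B\cap[2^i,2^{i+1})),$$
and one of the pieces still satisfies (26).

The sequence is built in stages. Given $a_1,\dots,a_{N'}$, take a large $N$ with $L\ge N'$. Put $r=\lfloor N/(2|\mathcal B|)\rfloor$ and $w=N-N'-r|\mathcal B|$. For a large integer $B$, append the single terms $B,B^2,\dots,B^w$, followed by the $r$ groups
$$\{bB^i+1:b\in\mathcal B\},\qquad w<i\le w+r,$$
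in increasing order. The terms in groups have indices greater than $N/2$. If $B$ is large, consecutive terms have ratio at least 2 unless they belong to the same group.

As $B\to\infty$, Weyl's criterion shows that $(x,\{Bx\},\dots,\{B^{w+r}x\})$ converges in law to a vector $(x,y_1,\dots,y_{w+r})$ of independent uniform variables. The statistic $T_N$ is continuous at samples of distinct points outside $N^{-1}\mathbb Z$. Its law therefore converges to its law for the sample
$$\{a_kx\}\ \ (k\le N'),\qquad y_i\ \ (i\le w),\qquad \{by_i+x\}\ \ (b\in\mathcal B,\ w<i\le w+r).\tag{28}$$
Choose $B$ so that the Lévy distance between the two laws is at most $1/N$. To obtain (27), it suffices to show, for the sample (28) and every small $\varepsilon>0$, that
$$P(T_N\ge L^{\rho-1/2-2\varepsilon})\to1.\tag{29}$$
This is enough because events whose probabilities tend to 1 occur infinitely often, almost surely.

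Given $x$, the single terms and the groups in (28) are independent, and each of their points is uniform. Fact 2 and a union bound, as in Lemma 1, show that with probability tending to 1,
$$\omega_N(h)\le C\bigl((|\mathcal B|hL)^{1/2}+|\mathcal B|LN^{-1/2}\bigr)\quad\text{for all }h.\tag{30}$$

For $\nu\ne0$, the variables $e(\nu U_k)$ are distinct characters of $(x,y_1,\dots,y_{w+r})$. Hence $E|\hat\alpha_N(\nu)|\le1/|\nu|$. Average the periodic extension of $\alpha_N$ over intervals of length $h_0=1/(|\mathcal B|L)$. The expected range of the averaged function is at most
$$C\sum_{\nu\ge1}\nu^{-1}\min(1,(h_0\nu)^{-1})\le C\log(1/h_0)=L^{o(1)}.$$
By (30), averaging changes $\alpha_N$ by $O(1)$. Since $\alpha_N(0)=0$, it follows that
$$P(\|\alpha_N\|\le L^\varepsilon)\to1.\tag{31}$$

Put $\ell=\lfloor N^{1/2}\alpha_N(x)\rfloor$. With probability tending to 1, relations (4), (30) and (31) give $Q_N(x)=x-\ell/N+O(N^{-3/4+o(1)})$, and then
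$$N^{1/2}R_N(x)=N^{1/2}\bigl(\alpha_N(x)-\alpha_N(x-\ell/N)\bigr)+O(N^{1/8+o(1)}).\tag{32}$$
By Fact 2 and (31), the first $N'$ points and the single terms contribute $O_P(N^{1/4}L^{1/2+\varepsilon/2})$ to the increment in (32).

The groups contribute $\pm V(\ell)$. Here $V(0)=0$, and for $j\ne0$, $V(j)$ is the centered number of points $by_i$ that lie, modulo 1, between $0$ and $-j/N$. For fixed $j$, it is a sum of $r$ independent variables bounded by $|\mathcal B|$.

Let $h=|j|/N$ and $d=\gcd(b,b')$. If $\{dy\}\le hd/\max(b,b')$, then both $\{by\}$ and $\{b'y\}$ are at most $h$. By symmetry, the same bound is available on the other side of 0. As $\mathcal B$ lies in one octave, we obtain
$$\operatorname{Var}V(j)\ge r\bigl(\tfrac12h\Sigma(\mathcal B)-h^2|\mathcal B|^2\bigr)\ge|j|L^{2\rho-o(1)},\qquad 0<|j|\le2N^{1/2}L^\varepsilon.$$

Given $x$ and the variables of the groups, $\ell$ is a constant plus a binomial variable with parameters $w\ge N/3$ and $x$. Its atoms are therefore at most $C(Nx(1-x))^{-1/2}$. This bound is integrable in $x$, and $V(j)$ does not depend on $x$. With $z=N^{1/4}L^{\rho-\varepsilon}$, Fact 4 gives
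$$P\bigl(|V(\ell)|\le z,\ |\ell|\le2N^{1/2}L^\varepsilon\bigr)\le\frac{C}{N^{1/2}}\Bigl(1+\sum_{1\le j\le2N^{1/2}L^\varepsilon}\frac{z}{j^{1/2}L^{\rho-o(1)}}\Bigr)=L^{-\varepsilon/2+o(1)}.$$
For small $\varepsilon$ we have $\rho-\varepsilon>1/2+\varepsilon/2$. Hence (32) implies $N^{1/2}\|R_N\|\ge z/2$ with probability tending to 1. Together with (31), this proves (29), and so (27).

For Theorem 2(iv), formula (5) supplies sets satisfying (26) with $\rho=\sqrt c$ and $|\mathcal B_N|\le e^{c\Phi(N)}$. An octave meets at most one group, and the groups of stage $N$ begin after index $N/2$. Therefore $\gamma\le c$. Now (27) and parts (ii) and (iii) force $\gamma=c$ and equality in (3).

For Theorem 1 with $\theta>2$, choose $2<\theta'<\theta$ and put $y=(\log L)^{\theta'}$. Let $\mathcal B_N$ be the set of divisors of the product of the primes $p\le y$. By Chebyshev's estimates, its elements are at most $4^y$, and for some $c_0>0$,
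$$\frac{\Sigma(\mathcal B_N)}{|\mathcal B_N|}=\prod_{p\le y}(1+p^{-1/2})\ge\exp\Bigl(\frac{c_0y^{1/2}}{\log y}\Bigr)\ge L^2$$
when $N$ is large. Thus (26) holds with $\rho=1$. Consecutive terms within a group have ratio at least $1+4^{-y}/2$, and their indices exceed $N/2$. So the sequence satisfies (2), and (27) gives $\limsup T_n=\infty$ a.s. □
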